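# Arbitrary-Order Prediction-Correction Algorithms for Time-Varying Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction algorithms track the minimizer of a time-varying strongly convex function with error $O(h^2)$ or better, where $h$ is the sampling period. For general non-convex functions, whose minimizers may degenerate, split or vanish, the known guarantee is a mean gradient norm of $O(\sqrt h)$. It improves to $O(h)$ if the time derivative is dominated by the gradient. We show that, for bounded iterates, smoothness alone restores the strongly convex rates up to an arbitrarily small loss in the exponent. One regularized step of order $p$ per round gives error $h^{p-o(1)}$ in all but a vanishing fraction of the rounds. Two such steps per round, computed ahead of time, give this accuracy in every round after a start-up period, including at bifurcations. The results cover nonsmooth composite objectives. For data with $q$ time derivatives the exponent becomes $pq/(p+q)$, which we prove to be optimal among descent methods of order $p$.

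## 1 Introduction

In robotics, power systems and online learning, decisions must be updated while the objective keeps changing. The basic problem is
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\ \ f(x;t_k),\qquad t_k:=kh, \tag{1}
$$
where $h\in(0,1]$ is the sampling period. The decision $x_k$ is due before $f(\cdot;t_k)$ is revealed, and only a bounded number of optimization steps fit into one round.

For strongly convex (SC) objectives, time-varying gradient descent (TVGD) has error $O(h)$. Prediction improves this to $O(h^2)$ [15], and to $O(h^p)$ for any $p$ [10]. These analyses follow a smooth curve of minimizers near which the correction step contracts. A non-convex objective need not have such a curve.

Iwakiri, Kamijima, Ito and Takeda [8] studied prediction without this structure. They proved that TVGD has mean gradient norm $O(\sqrt h)$, and that their algorithms FOA-Min and CP reach $O(h)$ if
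$$
|\nabla_t[f(x;t)-\mathscr G(t)]|\le Z\|\nabla_xf(x;t)\| \tag{2}
$$
for some function $\mathscr G$ and constant $Z$. Condition (2) forces all critical values to move at the same speed, so it already fails for a double well with a varying tilt. This paper asks whether prediction can deliver the high-order SC rates with neither (2) nor any non-degeneracy condition.

### 1.1 Contributions

We answer this question affirmatively. Suppose that the data have $r$ bounded derivatives in space and $q$ in time, and define $\alpha$ by
$$
\frac1\alpha=\frac1p+\frac1q+2\nu,\qquad \nu:=\frac d{r-1}. \tag{3}
$$
For $C^\infty$ data, $\alpha$ is arbitrarily close to $p$. For common finite-parameter models, such as matrix factorization with $C^q$ ratings, $\nu$ can be replaced by $0$.

1. **One step per round.** Algorithm 1 takes one regularized step of order $p$ per round. For every $\epsilon>0$, the fraction of rounds with error above $\epsilon$ is $O(h\epsilon^{-1/\alpha})$, uniformly over all horizons of length at least one (Theorem 4.2).
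2. **Accuracy in every round.** Descent methods suffer errors of constant size when a minimizer vanishes (Proposition 5.2). Algorithm 2 removes these spikes with two steps per round. For $C^\infty$ data its asymptotic tracking error is $O(h^{p-\gamma})$ for any prescribed $\gamma>0$ (Theorem 4.3).
3. **Large-scale problems.** If the objective is SC along an unknown subspace of bounded codimension, the guarantee for Algorithm 1 is independent of $d$ (Theorem 4.4).
4. **Lower bounds.** For $\nu=0$, the exponent $pq/(p+q)$ is optimal among descent methods of order $p$. For $q\ge2$ and $r\ge d\ge3$, a term of order $d/r$ in (3) is also necessary (Theorem 5.1).

The main tool is Theorem 3.1. It shows that an approximate form of (2) holds for every smooth objective, provided that several functions $\mathscr G$ are allowed.

**Table 1.** Guarantees for non-convex objectives. The last two rows are for $C^\infty$ data and any $\gamma>0$.

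| Algorithm | Structural condition | Error | Rounds covered |
|---|---|---|---|
| TVGD [8], SHARP [10] | none | $O(\sqrt h)$ | mean |
| FOA-Min, CP [8] | condition (2) | $O(h)$ | mean |
| SHARP [10] | smooth trajectory, contracting correction | $O(h^p)$ | all, asymptotically |
| Algorithm 1 | none | $O(h^{p-\gamma})$ | all but a vanishing fraction |
| Algorithm 2 | none | $O(h^{p-\gamma})$ | all, asymptotically |

Unlike the first two rows, our bounds need higher derivatives and bounded iterates. Their constants are not explicit and, outside Theorem 4.4, depend on $d$. In fixed dimension, one could also reach high order by interpolating the objective on a grid over the whole domain. Our steps instead use derivatives at a single point. For problem (1) with $p=2$, each step is a cubic-regularized Newton step. For $p\ge3$ or composite objectives, we count model minimizations and do not claim that they are cheap.

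### 1.2 Recent Work on Non-Convex Tracking

High-order tracking near regular solutions was established by Zavala and Anitescu [18], Dontchev et al. [5], and Kamijima, Marumo and Takeda [10]. Kungurtsev [11] gives a recent local result on manifolds. Without regularity, Hallak [7] bounds a stationarity regret under a gradient-variation budget. Agostiniani, Rossi and Savaré [1] prove convergence of slowly driven gradient flows to curves of critical points, under conditions on the critical set.

Our algorithms combine extrapolation of the objective [2] with regularized Taylor steps [3, 13]. The analysis uses four earlier ideas:

- Yomdin's piecewise polynomial approach to near-critical values [17];
- Kurdyka's selection of a curve of points with small gradient [12];
- the integrable speed of definable moving sets, due to Daniilidis and Drusvyatskiy [4];
- Ekeland-type arguments for Taylor-like models [6].

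Lemmas 2.2 and 2.3 are versions of known facts, proved in Appendix A in the uniform form that we need. The long valley in Section 5 is inspired by Nesterov's Chebyshev–Rosenbrock function [9].

### 1.3 Notation

Norms are Euclidean or the induced operator norms. We write $[\lambda]_W:=\max\{-W,\min\{\lambda,W\}\}$, so that $[+\infty]_W=W$. The *slope* of $G$ at a point $z$ with $G(z)<\infty$ is
$$
|\nabla G|(z):=\limsup_{y\to z}\frac{(G(z)-G(y))_+}{\|y-z\|},
$$
where $y$ ranges over the set on which $G$ is defined.

The letter $C$ denotes constants that may change from line to line. They depend on the problem class and on fixed algorithmic constants. They never depend on $h$, the horizon or the target accuracy.

## 2 Preliminary

### 2.1 Problem Class and Assumption

We treat the more general objective
$$
F(x;t):=\phi(c(x;t))+R(x),\qquad c(x;t)\in\mathbb R^m .
$$
Problem (1) is the case $\phi=\mathrm{id}$, $c=f$, $R=0$. The function $R$ can encode constraints or sparsity, and $\phi$ can encode exact penalties for time-varying constraints. For convenience, time ranges over $\mathbb R$, and the objectives up to time $0$ are known at the start.

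The word *definable* refers to a fixed o-minimal structure on the real field [16]. Examples are the semialgebraic sets and the larger structure $\mathbb R_{\mathrm{an},\exp}$, which contains the exponential and all restricted analytic functions. A *definable family* consists of the fibers of one definable set or function.

Fix integers $p,q\ge1$ and $r\ge p+1$, and put $n:=\min\{q,p+1\}$. Let $X\subset\mathbb R^d$ be a closed cube. By rescaling $x$, we assume that its diameter is at most $1$.

**Assumption 2.1.**

(i) The functions $\phi$ and $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are definable. The function $\phi$ is $1$-Lipschitz. The function $R$ is lower semicontinuous, bounded below, and finite somewhere on $X$.

(ii) The derivatives $\nabla_x^ic$ for $1\le i\le r$, and $\nabla_t^jc$ and $\nabla_t^j\nabla_xc$ for $1\le j\le q$, are continuous near $X\times\mathbb R$ and bounded by $L$ on it.

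The map $c$ need not be definable. In general we set $\nu=d/(r-1)$. If all the maps $c(\cdot;t)|_X$ belong to one definable family, for example the polynomials of a given degree, we may set $\nu=0$. Even then, the dependence on $t$ is restricted only by (ii).

We measure the error by
$$
\chi(x;t):=\inf_{v\in\mathbb R^m}\max\bigl\{\|v\|,\ |\nabla F_v|(x)\bigr\},\qquad F_v:=\phi(c(\cdot;t)+v)+R .
$$
For problem (1), $\chi(x;t)=\|\nabla_xf(x;t)\|$. For convex $\phi$ and $R$, the bound $\chi<\epsilon$ is an approximate KKT condition. By standard subdifferential calculus [14], it gives $\|v\|<\epsilon$ and $\lambda\in\partial\phi(c(x;t)+v)$ with $\operatorname{dist}(0,\nabla_xc(x;t)^\top\lambda+\partial R(x))<\epsilon$.

### 2.2 Two Facts on Definable Families

In both lemmas, $C$ depends only on the family and on the indicated bounds.

**Lemma 2.2.** Consider a definable family of extended-real-valued functions $G$, each defined on a subset of a fixed bounded set. Fix $A>0$. The finite values taken by $G$ at points of slope at most $A$ form a union of at most $C$ intervals (possibly points), of total length at most $C$.

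**Lemma 2.3.** Consider a definable family of maps $t\mapsto S(t)$, each defined on a compact interval $I$, whose values are nonempty compact subsets of a fixed bounded set. For each member, there are a set $E\subset I$ of at most $C$ points, containing the endpoints, and a continuous function $Z\ge0$ on $I\setminus E$ such that
$$
\int_IZ\le C,\qquad Z(t)\le\frac C{\operatorname{dist}(t,E)},\qquad d_H(S(t),S(t'))\le\Bigl|\int_t^{t'}Z\Bigr|.
$$
Here $d_H$ is the Hausdorff distance, and $t,t'$ are any points in the same component of $I\setminus E$.

## 3 Analysis of Descent Methods for General Non-Convex Functions

### 3.1 Domination of the Time Variation

We first show that nearly minimal points have values in a small number of thin bands, and that a metric form of (2) holds in each band.

**Theorem 3.1.** Suppose that Assumption 2.1 holds, and fix $A\ge1$. There are constants $C$ and $W>A$ with the following property.

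Let $s\in(0,1]$ and $N:=s^{-\nu}$, and let $I$ be a compact interval of length $\tau\in(0,s^{1/q}]$. Then there are at most $CN$ triples $(\mathscr G_j,Z_j,E_j)$, where $\mathscr G_j:I\to\mathbb R$, the set $E_j\subset I$ is finite and contains the endpoints, and $Z_j\ge0$ is continuous on $I\setminus E_j$. The functions
$$
\psi_j(x;t):=\Bigl[\frac{F(x;t)-\mathscr G_j(t)}s\Bigr]_W
$$
satisfy the following.

(a) Let $t\in I$, $\Delta\in(0,1]$ and $x\in X$ with $F(x;t)<\infty$. Suppose that $F(x;t)\le F(y;t)+As\Delta$ for all $y\in X$ with $\|y-x\|\le\Delta$. Then $|\psi_j(x;t)|\le W-A$ for some $j$.

(b) Let $t,t'$ lie in the same component of $I\setminus E_j$, and put $\zeta:=|\int_t^{t'}Z_j|$. For every $x\in X$ there is $y\in X$ with
$$
\|y-x\|\le\zeta,\qquad \psi_j(y;t')\le\psi_j(x;t)+\zeta .
$$

(c) We have $|E_j|\le CN$, $\int_IZ_j\le CN$, and $Z_j(t)\le C/\operatorname{dist}(t,E_j)$.

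For problem (1), letting $t'\to t$ from both sides in (b) gives
$$
|\nabla_t[f(x;t)-\mathscr G_j(t)]|\le Z_j(t)\bigl(\|\nabla_xf(x;t)\|+s\bigr)\quad\text{whenever }|f(x;t)-\mathscr G_j(t)|<Ws,
$$
for almost every $t$. This is (2) within one band, with slack $s$. For $C^\infty$ data, $N$ can be taken to be an arbitrarily small power of $1/s$.

*Proof.* Of the bounds in Assumption 2.1(ii), we use only those on $\nabla_x^rc$, $\nabla_t^qc$ and $\nabla_t^q\nabla_xc$ over $X\times I$.

**Step 1: approximation.** We cover $X$ by at most $CN$ closed cubes $Q\subset X$. On each $Q\times I$ we will write
$$
c=P_Q+sv_Q,\qquad \|v_Q\|,\ \|\nabla_xv_Q\|,\ \tau\|\nabla_tv_Q\|\le C_0, \tag{4}
$$
with $P_Q$ in a fixed definable family.

Let $\Pi$ be Lagrange interpolation in time at the nodes $\min I+i\tau/q$, $0\le i<q$. Its basis polynomials are bounded by $C$ on $I$, and their derivatives by $C/\tau$. Since $\Pi$ reproduces polynomials of degree less than $q$, Taylor's theorem gives
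$$
\|c-\Pi c\|,\ \|\nabla_x(c-\Pi c)\|,\ \tau\|\nabla_t(c-\Pi c)\|\le C\tau^q\le Cs .
$$
If $\nu=0$, take $Q=X$ and $P_Q=\Pi c$.

Otherwise, divide each side of $X$ into $\lceil s^{-1/(r-1)}\rceil$ equal parts. On each resulting cube, replace the $q$ maps $c(\cdot;t)$ appearing in $\Pi c$ by their Taylor polynomials of degree $r-1$. This changes their values and Jacobians by at most $Cs$. The bounds on the basis polynomials now give (4).

Let $V\subset\mathbb R^m$ be the closed ball of radius $C_0$ about the origin. On $Q\times V\times I$, define
$$
G_Q(x,w;t):=\frac{\phi(P_Q(x;t)+sw)+R(x)}s .
$$
These functions belong to one definable family, whose parameters are $s$, $Q$, $I$ and those of $P_Q$. They are $1$-Lipschitz in $w$, and
$$
F(x;t)/s=G_Q(x,v_Q(x;t);t).
$$

**Step 2: the bands.** Apply Lemma 2.2 to $G_Q(\cdot,\cdot;t)$ with slope bound $2A+C_0+1$. This gives a bounded number of intervals, each of length at most some constant $C_1$. List their left endpoints in increasing order, and pad the list with zeros to a fixed length.

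Multiplying the entries by $s$ and collecting them over all cubes defines at most $CN$ functions $\mathscr G_j$. These again belong to one definable family. Put $W:=C_1+2A$.

Let $x$ be as in (a), choose $Q\ni x$, and suppress $t$. Let $z$ minimize $F(y)+2As\|y-x\|$ over $y\in Q$ with $\|y-x\|\le\Delta$. Then
$$
F(z)+2As\|z-x\|\le F(x)\le F(z)+As\Delta .
$$
Hence $\|z-x\|\le\Delta/2$ and $0\le F(x)-F(z)\le As$. By minimality, $F(y)\ge F(z)-2As\|y-z\|$ for $y\in Q$ near $z$. For such $y$ and any $w\in V$,
$$
G_Q(y,w)\ge\frac{F(y)}s-\|w-v_Q(y)\|\ge\frac{F(z)}s-(2A+C_0)\|y-z\|-\|w-v_Q(z)\|.
$$
Thus $G_Q$ has slope at most $2A+C_0+1$ at $(z,v_Q(z))$, and $F(z)/s$ lies in one of the listed intervals. For the corresponding $j$, we get $|F(x)-\mathscr G_j|/s\le C_1+A=W-A$. This proves (a).

**Step 3: motion within a band.** For each index $j$ and each cube $Q$, consider the truncated epigraph
$$
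S_{jQ}(t):=\bigl\{(x,w,\lambda)\in Q\times V\times[-W,W]:\ [G_Q(x,w;t)-\mathscr G_j(t)/s]_W\le\lambda\bigr\}.
$$
These sets are nonempty and compact, and they belong to one definable family. Let $E_{jQ}$ and $Z_{jQ}$ be given by Lemma 2.3, and set
$$
E_j:=\bigcup_QE_{jQ},\qquad Z_j:=(2+C_0)\max_QZ_{jQ}+C_0/\tau .
$$
Property (c) follows, because there are at most $CN$ cubes and $\operatorname{dist}(t,E_j)\le\tau$.

For (b), choose $Q\ni x$ and put $\zeta':=|\int_t^{t'}Z_{jQ}|$. The point $(x,v_Q(x;t),\psi_j(x;t))$ belongs to $S_{jQ}(t)$. It is therefore within distance $\zeta'$ of some $(y,w,\lambda)\in S_{jQ}(t')$. We have $\|y-x\|\le\zeta'\le\zeta$, and (4) gives
$$
\psi_j(y;t')\le\lambda+\|v_Q(y;t')-w\|\le\psi_j(x;t)+(2+C_0)\zeta'+C_0\frac{|t'-t|}\tau\le\psi_j(x;t)+\zeta .\qquad\square
$$

### 3.2 Analysis of Descent Sequences

**Definition 3.2.** Fix $a,b>0$. A *descent sequence of order $p$ with error $\eta\ge0$* consists of times $u_0\le u_1\le\cdots$, points $x_i\in X$, and step sizes $\delta_i\in[\|x_i-x_{i-1}\|,1]$ such that, for all $i\ge1$ and $y\in X$,
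$$
F(x_i;u_i)+a\delta_i^{p+1}\le F(y;u_i)+b\|y-x_{i-1}\|^{p+1}+\eta. \tag{5}
$$

TVGD, FOA-Min and CP with one correction step generate such sequences with $p=1$, as long as their points stay in $X$. They predict a point $\hat x$ with $\|\hat x-x_{i-1}\|\le Ch$ and set $x_i=\hat x-\beta g$, where $g=\nabla_xf(\hat x;t_i)$ and $\beta\le1/L$. The descent lemma and Young's inequality give
$$
f(x_i;t_i)+\tfrac\beta4\|g\|^2\le f(y;t_i)+\bigl(\tfrac1\beta+\tfrac L2\bigr)\|y-\hat x\|^2 .
$$
This yields (5) with $\delta_i=\min\{1,\beta\|g\|+Ch\}$ and $\eta=O(h^2)$.

The next lemma carries out the telescoping argument of [8] separately in each band. From now on, Theorem 3.1 is used with $A:=3^{p+1}b+a+1$ and $s:=\Delta^p$, for a scale $\Delta\in(0,1]$. We call step $i$ *$j$-regular* if
$$
u_i-u_{i-1}\le\Delta\cdot\operatorname{dist}([u_{i-1},u_i],E_j).
$$

**Lemma 3.3.** Consider a descent sequence with $\eta\le\Delta^{p+1}$ whose times lie in an interval $I$ as in Theorem 3.1. Each step with $\Delta<\delta_i\le2\Delta$ can be assigned to an index $j$ so that the following holds. Among any $k$ consecutive $j$-regular steps, spanning a time interval $J$, at most
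$$
\frac C\Delta\Bigl(1+\int_JZ_j+\frac{k\eta}s\Bigr)
$$
are assigned to $j$.

*Proof.* Suppose that $\delta_i\le2\Delta$, $y\in X$ and $\|y-x_i\|\le\Delta$. Then $\|y-x_{i-1}\|\le3\Delta$, so (5) gives $F(x_i;u_i)\le F(y;u_i)+As\Delta$. Also, $F(x_i;u_i)$ is finite by (5). By Theorem 3.1(a), we can assign the step to an index $j$ with $|\psi_j(x_i;u_i)|\le W-A$.

Now fix $j$, let step $i$ be $j$-regular, and put $\zeta_i:=\int_{u_{i-1}}^{u_i}Z_j$. Property (c) gives $\zeta_i\le C\Delta$, and hence $b\zeta_i^{p+1}/s\le C\zeta_i$.

Take the point $y$ supplied by (b) for $x_{i-1}$, or take $y=x_{i-1}$ if $u_i=u_{i-1}$. Insert it into (5), subtract $\mathscr G_j(u_i)$, divide by $s$, and apply the nondecreasing $1$-Lipschitz map $[\cdot]_W$. We obtain
$$
\psi_j(x_i;u_i)+a\Delta\,\mathbf 1\{i\text{ is assigned to }j\}\le\psi_j(x_{i-1};u_{i-1})+C\zeta_i+\frac\eta s .
$$
For an assigned step, we used $a\delta_i^{p+1}/s\ge a\Delta$. This gain survives the truncation because $|\psi_j(x_i;u_i)|\le W-A$ and $a\Delta\le A$. Summing over the $k$ steps and using $|\psi_j|\le W$ proves the claim. $\square$

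**Theorem 3.4.** Suppose that Assumption 2.1 holds. Consider a descent sequence of order $p$ with times $t_k$ and error $\eta\le C_\eta h^n$. Among any $K\ge1/h$ consecutive steps, and for every $\Delta>0$,
$$
\frac1K\#\{k:\delta_k>\Delta\}\le Ch\Delta^{-p/\alpha}.
$$

In other words, the number of steps longer than $\Delta$ per unit time is bounded independently of $h$.

*Proof.* It suffices to prove the bound for steps with $\Delta<\delta_k\le2\Delta$, where $\Delta\le1$. The theorem then follows by summing a geometric series.

Put $s=\Delta^p$, $\tau=s^{1/q}$, $N=s^{-\nu}$ and
$$
\Theta:=h\Delta^{-p/\alpha}=\frac{hN^2}{\tau\Delta}.
$$
We may assume that $\Theta\le1/(1+C_\eta)$, since the claim is trivial otherwise. Because $n(p+q)/q\ge p+1$, we have $(\tau\Delta)^n\le\Delta^{p+1}$. Therefore
$$
\frac\eta{\Delta^{p+1}}\le C_\eta\Bigl(\frac h{\tau\Delta}\Bigr)^n\le\frac{C_\eta\Theta}{N^2}\le1. \tag{6}
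$$

Cover the time span by at most $2Kh/\tau$ adjacent intervals of length $\tau$. Each endpoint lies in the interior of at most one step. Consider the steps contained in one interval $I$, and let $k_I$ be their number.

For a given $j$, a step that is not $j$-regular lies within distance $h/\Delta$ of $E_j$. There are at most $C|E_j|/\Delta$ such steps. The $j$-regular steps form at most $|E_j|$ consecutive blocks, with at most one in each component of $I\setminus E_j$. By Lemma 3.3 and Theorem 3.1(c), at most $C(N+k_I\eta/s)/\Delta$ steps in $I$ are assigned to $j$.

Summing over the at most $CN$ indices and over the intervals gives
$$
\#\{k:\Delta<\delta_k\le2\Delta\}\le CK\Bigl(\frac{hN^2}{\tau\Delta}+\frac{N\eta}{\Delta^{p+1}}\Bigr).
$$
By (6), this is at most $CK\Theta$. $\square$

## 4 Proposed Methods

### 4.1 Prediction-Correction Algorithms of Order $p$

Let $\tilde c$ be a prediction of $c(\cdot;t)$, and let $\mathcal T_x\tilde c$ be its Taylor polynomial of degree $p$ at $x$. Given $M>0$, a *model step* returns any point
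$$
\mathsf S(x;\tilde c)\in\operatorname*{argmin}_{y\in\mathbb R^d}\ \bigl\{\phi(\mathcal T_x\tilde c(y))+R(y)+M\|y-x\|^{p+1}\bigr\}.
$$
A minimizer exists by lower semicontinuity and coercivity. For problem (1) with $p=2$, this is the Nesterov–Polyak step [13]. Like CP in [8], it uses a quadratic model of the next objective, but it minimizes over all directions.

The first algorithm merges correction and prediction into one model step.

> **Algorithm 1** (Extrapolated model minimization)
>
> **Input:** $x_0\in X$ and $M$.
>
> For $k=1,2,\dots$, at time $t_{k-1}$:
> 1. Acquire $c(\cdot;t_{k-1})$.
> 2. Form $\tilde c_k:=\sum_{i=1}^n(-1)^{i-1}\binom ni\,c(\cdot;t_{k-i})$.
> 3. Set $x_k:=\mathsf S(x_{k-1};\tilde c_k)$.

When a minimizer vanishes, reaching another one can take many steps. The second algorithm takes these steps before the decision is due. It works one time window ahead and refines its time grid wherever it spends too many steps.

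> **Algorithm 2** (Look-ahead model minimization)
>
> **Input:** a working point $x\in X$, $M$, a window length $\tau=Th$ with $T\in\mathbb N$, a threshold $\Delta$, and a budget $\Lambda$.
>
> For $w=1,2,\dots$, during the time interval $[(w-1)\tau,w\tau]$:
> 1. Let $\tilde c$ be the polynomial in $t$ of degree less than $q$ that interpolates $c$ at the times $(w-1)\tau,\dots,(w-q)\tau$.
> 2. Mark the $T$ sampling times in $(w\tau,(w+1)\tau]$ as pending.
> 3. Run Sweep$(I_w)$, where $I_w:=[w\tau,(w+1)\tau]$.
>
> **Solve$(u)$:** Repeat $x\leftarrow\mathsf S(x;\tilde c(\cdot;u))$ until a step has length at most $\Delta$. Steps of length greater than $\Delta$ are called *long*. If $u=t_k$ is pending, store $x_k:=x$ and unmark it.
>
> **Sweep$(J)$:**
> 1. If $|J|<h$, run Solve at the pending time in $J$, if there is one, and return.
> 2. Otherwise, form a grid from the pending times in $J$ and $\lceil1/\Delta\rceil+1$ equally spaced points spanning $J$. Run Solve at the grid times in increasing order.
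> 3. As soon as item 2 has made more than $\Lambda/\Delta$ long steps, abandon it and run Sweep on the two closed halves of $J$.

Each step of either algorithm evaluates derivatives of at most $q$ past maps at a single point.

### 4.2 Convergence Error Analysis

Throughout this subsection, Assumption 2.1 holds, and $L_{p+1}$ bounds $\|\nabla_x^{p+1}c\|$ on $X\times\mathbb R$. We assume that **all generated points lie in $X$**. This is automatic if $\operatorname{dom}R\subset X$.

**Lemma 4.1.** Suppose that, on $X$, we have $\|\nabla^{p+1}\tilde c\|\le M$, and that $\tilde c-c(\cdot;t)$ and its Jacobian have norm at most $e$. Let $x$ and $x^+=\mathsf S(x;\tilde c)$ lie in $X$, and put $\delta:=\|x^+-x\|$. Then
$$
F(x^+;t)+\tfrac M2\delta^{p+1}\le F(y;t)+\tfrac{3M}2\|y-x\|^{p+1}+2e\quad\text{for all }y\in X, \tag{7}
$$
$$
\chi(x^+;t)\le(p+2)M\delta^p+e. \tag{8}
$$

*Proof.* Write $\mathcal T=\mathcal T_x\tilde c$. For $y\in X$, Taylor's theorem gives
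$$
\|\mathcal T(y)-c(y;t)\|\le\tfrac M2\|y-x\|^{p+1}+e,\qquad \|\nabla\mathcal T(y)-\nabla_xc(y;t)\|\le M\|y-x\|^p+e .
$$
Apply the first bound at $x^+$ and at $y$. Since $x^+$ minimizes the model and $\phi$ is $1$-Lipschitz, (7) follows.

For (8), take $v:=\mathcal T(x^+)-c(x^+;t)$. Since $\delta\le1$, we have $\|v\|\le M\delta^p+e$. By minimality, $\phi\circ\mathcal T+R$ has slope at most $(p+1)M\delta^p$ at $x^+$. Moreover, as $y\to x^+$,
$$
\|\mathcal T(y)-c(y;t)-v\|\le(M\delta^p+e+o(1))\|y-x^+\|.
$$
Hence $|\nabla F_v|(x^+)\le(p+2)M\delta^p+e$. $\square$

**Theorem 4.2.** Run Algorithm 1 with $M\ge2^nL_{p+1}$. Among any $K\ge1/h$ consecutive rounds, and for every $\epsilon>0$,
$$
\frac1K\#\{k:\chi(x_k;t_k)>\epsilon\}\le Ch\,\epsilon^{-1/\alpha}. \tag{9}
$$
Consequently:

(a) For every $\theta\in(0,1)$, all but a fraction $\theta$ of these rounds have error at most $C(h/\theta)^\alpha$.

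(b) If $\alpha\ne1$, the mean error is $O(h^{\min\{\alpha,1\}})$.

(c) If all derivatives of $c$ are bounded and $n=p+1$, then for every $\gamma\in(0,p)$, the fraction of rounds with error above $h^{p-\gamma}$ tends to zero as $h\to0$.

For $C^\infty$ data, the case $p=2$ thus gives the mean error $O(h)$ of [8] without condition (2). In almost all rounds it also gives nearly the SC rate $O(h^2)$.

*Proof.* The map $c(\cdot;t_k)-\tilde c_k$ is an $n$-th backward difference in time. Hence it and its Jacobian are bounded by $e=Lh^n$. Also, $\|\nabla^{p+1}\tilde c_k\|\le2^nL_{p+1}\le M$.

By Lemma 4.1, the iterates form a descent sequence with $\delta_k=\|x_k-x_{k-1}\|$ and $\eta=2Lh^n$, and
$$
\chi(x_k;t_k)\le(p+2)M\delta_k^p+Lh^n .
$$
If $\epsilon\ge2Lh^n$, apply Theorem 3.4 with $\Delta^p=\epsilon/(2(p+2)M)$ to get (9). If $\epsilon<2Lh^n$, then $h\epsilon^{-1/\alpha}$ is bounded below by a positive constant, because $n\ge\alpha$. So (9) is trivial in this case.

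Part (a) restates (9). Part (b) follows by integrating $\min\{1,Ch\epsilon^{-1/\alpha}\}$ over the bounded range of $\chi(x_k;t_k)$. For (c), choose $q\ge p+1$ and $r$ so large that $\alpha>p-\gamma$. This choice does not change the algorithm. $\square$

We now turn to a guarantee for every round.

**Theorem 4.3.** Define $\alpha'$ by $1/\alpha'=1/p+1/q+4\nu$, and let $\ell:=\log(1/h)$. Run Algorithm 2 with $M\ge q2^{q+1}L_{p+1}$ and
$$
T=\bigl\lceil(h\ell^4)^{\alpha'/q}/h\bigr\rceil,\qquad \Delta=\tau^{q/p},\qquad \Lambda=\ell\,\tau^{-2q\nu}.
$$
For all sufficiently small $h$, each window takes at most $2T$ model steps, so two steps per round suffice. Moreover,
$$
\chi(x_k;t_k)\le C\bigl(h\log^4(1/h)\bigr)^{\alpha'}\qquad\text{for every }k>T .
$$
In particular, if all derivatives of $c$ are bounded, then for any $\gamma>0$ the parameters can be chosen so that
$$
\limsup_{k\to\infty}\chi(x_k;t_k)=O(h^{p-\gamma}).
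$$

*Proof.* Put $s:=\tau^q=\Delta^p$ and $N:=s^{-\nu}$. Since $\alpha'<q$, for small $h$ we have
$$
(h\ell^4)^{\alpha'}\le s\le C(h\ell^4)^{\alpha'}<1 .
$$
Fix a window $I_w$.

**Accuracy.** On $I_w$, the Lagrange basis polynomial of the node $(w-i)\tau$ is bounded by $i\binom{q+1}{i+1}$. These bounds sum to at most $q2^{q+1}$. Hence, on $X\times I_w$,
$$
\|\nabla_x^{p+1}\tilde c\|\le M,\qquad \|\nabla_x^r\tilde c\|\le C,\qquad \|\tilde c-c\|+\|\nabla_x\tilde c-\nabla_xc\|\le C\tau^q .
$$
Every stored decision results from a step of length at most $\Delta$. By (8), its error for the true objective is at most $C(\Delta^p+\tau^q)\le Cs$.

**Calls that are not abandoned.** Let $\tilde F:=\phi\circ\tilde c+R$. We have $\nabla_t^q\tilde c=0$. If $\nu=0$, the maps $\tilde c(\cdot;t)$ are linear combinations of $q$ members of the given family, so they again lie in one definable family. Thus Theorem 3.1 applies to $\tilde F$ on $I_w$, with constants independent of $w$ and $h$.

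Apply it at each scale $\Delta_i:=2^i\Delta<1$, $i\ge0$. This is allowed because $\tau\le\Delta_i^{p/q}$. Let $E$ be the union of all the resulting sets $E_j$. There are $O(\ell)$ scales, so $|E|\le CN^2\ell$.

Consider the steps of one call of Sweep, excluding its recursive calls. By (7) with $e=0$, they form a descent sequence for $\tilde F$ with $\eta=0$, where we take $u_0=u_1$.

Suppose that $\operatorname{dist}(J,E)\ge|J|$. Every time increment in the call is at most $\Delta|J|$, so every step is $j$-regular for all $j$ and all scales. The same holds when $|J|<h$, since the time is then constant. In both cases, Lemma 3.3 and Theorem 3.1(c) bound the number of long steps by
$$
\sum_i\frac{CN^2}{\Delta_i}\le\frac{C_*N^2}\Delta .
$$
For small $h$ we have $\Lambda=\ell N^2\ge C_*N^2$. Such calls therefore finish with at most $\Lambda/\Delta$ long steps.

**Total work.** An abandoned call must have $\operatorname{dist}(J,E)<|J|$. At each depth of the recursion, at most $3|E|$ intervals satisfy this. The depth is $O(\ell)$, so there are at most $CN^2\ell^2$ calls. Every pending time lies in a call that finishes, so all decisions are stored.

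At most $T$ steps store a decision. Apart from these, each call makes at most $C\Lambda/\Delta$ steps. The total is at most
$$
T+\frac{CN^4\ell^3}\Delta=T+C\tau s^{-1/\alpha'}\ell^3\le T+\frac{CT}\ell\le2T
$$
for small $h$. The last assertion follows by choosing $q$ and $r$ so that $\alpha'>p-\gamma$. $\square$

### 4.3 Analysis for Large-Scale Problems

The ambient dimension plays no role when non-convexity is confined to a few directions. In this subsection, $X$ is a ball of diameter $1$.

**Theorem 4.4.** Let $f\in C^\infty(\mathbb R^d\times\mathbb R)$. For each $j\ge2$, suppose that its $j$-th derivative in $(x,t)$ is bounded by $L_j$. Suppose that its first derivative is bounded by $L_1$ on $X\times\mathbb R$. Assume that there are $\mu>0$ and a fixed subspace of codimension $d_0<d$ such that
$$
v^\top\nabla_{xx}f(x;t)\,v\ge\mu\|v\|^2
$$
for all $(x,t)$ and all $v$ in that subspace.

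Run Algorithm 1 with $n=p+1$ and $M\ge2^nL_{p+1}$, and suppose that the iterates stay in $X$. Then (9) holds for every $\alpha\in(0,p)$, with a constant that depends only on $\alpha,p,M,d_0,\mu$ and the $L_j$.

An example is ridge-regularized robust regression, $f(x;t)=\mu\|x\|^2+f_1(Dx;t)$, where the Hessian of the loss $f_1$ has norm at most $\beta$. Here $d_0$ is the number of singular values of $D$ above $\sqrt{\mu/\beta}$.

*Proof.* Choose orthonormal coordinates $x=(y,z)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$ with $\nabla_{zz}f\succeq\mu \mathrm I$. Let $z^*(y;t)$ be the minimizer in $z$, and let $\bar f(y;t)$ be the minimum value. By implicit differentiation, all derivatives of $z^*$ of positive order, and of $\bar f$ of order at least two, are bounded independently of $d$.

Define
$$
\rho:=\sqrt{f-\bar f},\qquad \pi(x;t):=(y,\rho(x;t)),\qquad F^\circ(y,\rho;t):=\bar f(y;t)+\rho^2 .
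$$
Then $f(x;t)=F^\circ(\pi(x;t);t)$. Strong convexity and the envelope formula give
$$
\tfrac\mu2\|z-z^*\|^2\le\rho^2\le\tfrac{L_2}2\|z-z^*\|^2,\qquad \|\nabla_{(x,t)}(f-\bar f)\|\le L_2\|z-z^*\| .
$$
Hence $\pi$ is $C$-Lipschitz in $(x,t)$.

Along any ray in $z$ starting at $z^*$, the function $\rho$ increases from $0$ at rate at least $\mu/\sqrt{2L_2}$. Given $x,t,t'$ and $\xi\in\mathbb R^{d_0}\times[0,\infty)$, we can therefore first change $y$ and then move along such a ray. This produces $x'$ with
$$
\pi(x';t')=\xi,\qquad \|x'-x\|\le C\bigl(\|\xi-\pi(x;t)\|+|t'-t|\bigr). \tag{10}
$$

Since $\rho\le L_1/\sqrt{2\mu}$ on $X$, the points $\xi_k:=\pi(x_k;t_k)$ lie in a cube $X^\circ\subset\mathbb R^{d_0}\times[0,\infty)$ of size independent of $d$. On this cube, $F^\circ$ satisfies Assumption 2.1 for all $q$ and $r$, with bounds independent of $d$.

Under the present global bounds, the proof of (7) applies to every comparison point in $\mathbb R^d$, with $e=Ch^{p+1}$. Combining it with (10) gives, for all $\xi\in X^\circ$,
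$$
F^\circ(\xi_k;t_k)+\tfrac M2\delta_k^{p+1}\le F^\circ(\xi;t_k)+C\|\xi-\xi_{k-1}\|^{p+1}+Ch^{p+1},
$$
where $\delta_k=\|x_k-x_{k-1}\|$. Also, $\|\xi_k-\xi_{k-1}\|\le C(\delta_k+h)$.

After rescaling $X^\circ$, the points $\xi_k$ thus form a descent sequence in dimension $d_0+1$. Its error is $O(h^{p+1})$ and its step sizes are $\min\{1,C(\delta_k+h)\}\ge\delta_k$. Apply Theorem 3.4 with $q$ and $r$ large, and conclude with (8) as in Theorem 4.2. $\square$

## 5 Worst-Case Examples

### 5.1 Optimality of the Exponent

**Theorem 5.1.** Fix $d\ge2$, $p,q,r$, the cube $X$, and constants $a,b,C_\eta$. Define $\bar\alpha$ in either of the following ways:
$$
\text{(i)}\ \ \frac1{\bar\alpha}=\frac1p+\frac1q;\qquad\quad \text{(ii)}\ \ \frac1{\bar\alpha}=\frac1p+\frac1q+\Bigl(1-\frac1q\Bigr)\frac{d-2}{d+r-3}\quad(d\ge3).
$$
There is $c_0>0$ such that, for arbitrarily small $h$, there exist a point $x_0$ and a smooth function $f$ satisfying Assumption 2.1 with $L=1$, with the following property. Every descent sequence of order $p$ from $x_0$, with times $t_k$ and error $\eta\le C_\eta h^n$, satisfies
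$$
\|\nabla_xf(x_k;t_k)\|\ge c_0h^{\bar\alpha}
$$
for at least half of the rounds $k\le K$, for all large $K$.

In case (i), all the functions $f(\cdot;t)$ lie in a fixed bounded subset of a three-dimensional space of $C^\infty$ functions definable in $\mathbb R_{\mathrm{an},\exp}$.

Case (i) matches Theorem 4.2 with $\nu=0$. The theorem applies to Algorithm 1 and, with $p=1$, to TVGD, FOA-Min and CP. It is not a lower bound for arbitrary algorithms.

*Proof.* **Construction.** Let $l=d-1$. The torus $\mathbb T^l$ embeds in $\mathbb R^d$ as an analytic hypersurface, by repeated revolution. Fix an analytic embedding of $\mathbb T^l\times[-2,2]$ in the interior of $X$, with coordinates $(\theta_1,\dots,\theta_l,u)$. Let $\varrho$ be a smooth cutoff, definable in $\mathbb R_{\mathrm{an},\exp}$, that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

For an integer $g\ge1$, put
$$
\varphi_0:=gu,\qquad \varphi_j:=\theta_{j+1}-g\theta_j\quad(1\le j<l),\qquad U:=\sum_{j=0}^{l-1}(1-\cos\varphi_j).
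$$
Define
$$
f(x;t):=\varrho(u)\bigl[BU-H\cos(\theta_1-\omega t)\bigr],
$$
extended by zero, where
$$
B=\kappa g^{-r},\qquad 0<H\le\kappa'Bg,\qquad \omega=(\kappa/H)^{1/q}.
$$
The constants $\kappa,\kappa'\in(0,1)$ will be small. The term $BU$ creates a long closed valley, and the cosine term sends a wave along it.

All derivatives in Assumption 2.1 are bounded by $C\kappa\le1$. The function $f(\cdot;t)$ is $CBg$-Lipschitz.

For a large constant $\Gamma$, set
$$
s:=Hg^{1-l},\qquad \Delta:=s^{1/p},\qquad h:=\frac{\Gamma\Delta^{p+1}}{H\omega}=\Gamma\kappa^{-1/q}\,s^{1/p+1/q}\,g^{-(l-1)(1-1/q)} .
$$
In case (i), take $g=1$ and let $H\to0$. In case (ii), take $H=\kappa'Bg$ and let $g\to\infty$, so that $s\asymp g^{-(d+r-3)}$. In both cases,
$$
s\asymp h^{\bar\alpha},\qquad \omega h\to0,\qquad s/(Bg)\to0 .
$$

We have $h\le\Gamma\kappa^{-1/q}\Delta^{(p+q)/q}$. If $q=1$, then $n=1$ and $\eta\le C_\eta\kappa^{-1}\Gamma\Delta^{p+1}$. If $q\ge2$, then $n(p+q)/q>p+1$ and $\eta=o(\Delta^{p+1})$. Writing $\Xi:=(Bg)^{(p+1)/p}$, we therefore eventually have
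$$
\eta\le C_\eta\kappa^{-1}\Gamma\Delta^{p+1}=o(\Xi). \tag{11}
$$

**The iterates stay in the valley.** Let $x_0$ be the point $\theta=0$, $u=0$, and regard the angles as real numbers by lifting along the steps. Put $\varepsilon_0:=1/(100d)$ and $U_0:=1-\cos\varepsilon_0$. We prove by induction that
$$
U(x_k)\le U_0,\qquad |\varphi_j(x_k)|\le\varepsilon_0\quad\text{for all }j. \tag{12}
$$
The constants $C$ in this part do not depend on $\kappa$, $\kappa'$ or $\Gamma$.

Taking $y=x_{k-1}$ in (5) gives $a\delta_k^{p+1}\le CBg\,\delta_k+\eta$. By (11) and $r\ge p+1$,
$$
\delta_k\le C(Bg)^{1/p}\le C\kappa^{1/p}/g .
$$
For small $\kappa$, the step stays in the coordinate region, and $|\varphi_j(x_k)|\le1$ for all $j$.

The angles are recovered from $\theta_l$ and the $\varphi_i$ by
$$
\theta_j=g^{j-l}\theta_l-\sum_{i=j}^{l-1}g^{j-i-1}\varphi_i . \tag{13}
$$
For a small constant $\lambda_0$, let $\lambda:=\lambda_0g(Bg)^{1/p}\le1$. Obtain $y$ from $x_{k-1}$ by multiplying every $\varphi_j$ by $1-\lambda$ and keeping $\theta_l$ fixed. Then $\|y-x_{k-1}\|\le C\lambda/g$ by (13). Also, $U(y)\le(1-\lambda)U_0$, because $1-\cos$ is convex on $[-1,1]$.

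The wave term is $CH$-Lipschitz, so (5) gives
$$
\begin{aligned}
BU(x_k)&\le(1-\lambda)BU_0+C(\lambda/g)^{p+1}+CH\lambda/g+\bigl(CH\delta_k-a\delta_k^{p+1}\bigr)+\eta\\
&\le BU_0-\bigl(\lambda_0U_0-C\lambda_0^{p+1}-C\kappa'-o(1)\bigr)\Xi .
\end{aligned}
$$
Here we used $\lambda B=\lambda_0\Xi$ and $CH\delta-a\delta^{p+1}\le CH^{(p+1)/p}$.

Choose first $\lambda_0$ and then $\kappa'$ small enough that the last bracket is eventually positive. Then $U(x_k)\le U_0$. Together with $|\varphi_j(x_k)|\le1$, this proves (12).

**The iterates are slower than the wave.** Taking $y=x_{k-1}$ again gives
$$
a\delta_k^{p+1}\le f(x_{k-1};t_{k-1})-f(x_k;t_k)+H\omega h+\eta .
$$
Sum this inequality, and use (11), the boundedness of $f$, and Jensen's inequality. For large $K$,
$$
\frac1K\sum_{k\le K}\delta_k\le C\Gamma^{1/(p+1)}\Delta\le C\Gamma^{1/2}\Delta,
$$
with $C$ independent of $\Gamma$.

Put $\vartheta_k:=g^{1-l}\theta_l(x_k)$. By (12) and (13), $|\theta_1(x_k)-\vartheta_k|\le1/100$. Since $\omega h=\Gamma\Delta g^{1-l}$,
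$$
\frac1K\sum_{k\le K}|\vartheta_k-\vartheta_{k-1}|\le C\Gamma^{-1/2}\omega h .
$$
Divide the rounds into blocks of length $\lceil2\pi/(\omega h)\rceil$. For large $\Gamma$, Markov's inequality shows that $\vartheta_k$ varies by at most $1/100$ in at least nine tenths of the complete blocks.

In such a block, $\theta_1(x_k)-\omega t_k$ stays within $1/50$ of an arithmetic progression. This progression traverses one period with spacing $\omega h\to0$. Hence $|\sin(\theta_1(x_k)-\omega t_k)|\ge1/4$ in at least two thirds of the block. For large $K$, this holds in at least half of all rounds.

Finally, moving $\theta$ in the direction $(1,g,\dots,g^{l-1})$ leaves $U$ and $u$ unchanged. The derivative of $f$ in this direction is $H\sin(\theta_1-\omega t)$, and the direction has Euclidean norm at most $Cg^{l-1}$. In the rounds above, we obtain $\|\nabla_xf(x_k;t_k)\|\ge s/C\ge c_0h^{\bar\alpha}$. $\square$

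### 5.2 Error Spikes at a Fold

The next example shows that the factor $h$ in (9) and the mean error $O(h)$ cannot be improved. It also explains why Algorithm 2 does not output a descent sequence. We do not normalize the diameter of $X$ here.

**Proposition 5.2.** Let $f(x;t)=\kappa(x^4/4-3x^2/2+4x\sin t)$ on $X=[-3,3]$, where $\kappa>0$ is a sufficiently small constant. For small $h$, every descent sequence with times $t_k$ and error $O(h)$ has a round with $|\nabla_xf(x_k;t_k)|>\kappa$ in each half-period on which $\sin t$ decreases.

*Proof.* Taking $y=x_{k-1}$ in (5) shows that all steps have length at most $1/10$ when $\kappa$ and $h$ are small. Suppose that $|x_k^3-3x_k+4\sin t_k|\le1$ throughout such a half-period. Then $x_k<-2$ in its first round and $x_k>2$ in its last.

Hence there are rounds $k<k'$ with $|x_k+1|\le1/10$ and $|x_{k'}-1|\le1/10$. At these points, $x^3-3x$ is greater than $1$ and less than $-1$, respectively. This forces $\sin t_k<0<\sin t_{k'}$, which is impossible because $\sin t$ is decreasing. $\square$

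## 6 Summary & Future Directions

We showed that high-order prediction needs neither strong convexity nor a regular solution trajectory. Every smooth objective satisfies the domination condition of [8] approximately, within a small number of bands of function values. As a result, order-$p$ steps achieve error $h^{p-o(1)}$ in almost all rounds, and look-ahead extends this accuracy to every round after start-up. For definable models driven by $C^q$ data, the exact exponent for descent methods is $pq/(p+q)$.

Several questions remain. The dimension terms in (3) and Theorem 5.1(ii) do not match, so the exact exponent for finite $r$ is open. For $p\ge3$, it would be useful to replace global model minimization by a tractable step that still satisfies (5). Our analysis also assumes exact derivatives, and the behavior of the algorithms under noise and in numerical practice has yet to be studied.

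## Appendix A Technical Lemmas

We use the following standard properties of o-minimal structures [16, Chapters 3, 4, 6 and 7].

- **Closure and choice.** Sets described by first-order formulas in definable data are definable. A point can be chosen definably from each nonempty member of a definable family.
- **Uniform monotonicity.** In a definable family, subsets of $\mathbb R$ have a uniformly bounded number of components. Functions of one variable are $C^1$ and monotone on each interval left after removing a uniformly bounded number of points.
- **Generic smoothness.** A definable function on an open set is $C^1$ outside a definable set of smaller dimension.
- **Fiber dimension.** If the fibers of a definable set over a $k$-dimensional base all have dimension $j$, their union has dimension $k+j$.

Applying uniform monotonicity to each coordinate shows that curves $\xi$ from a definable family, with values in a fixed bounded set, satisfy
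$$
\int\|\xi'\|\le C. \tag{14}
$$
The curves need not be continuous, and the integral is over the points of differentiability.

*Proof of Lemma 2.2.* The set $\Sigma$ of the values in question belongs to a definable family, so it has at most $C$ components. For $v\in\Sigma$, choose definably a point $\xi(v)$ with $G(\xi(v))=v$ and $|\nabla G|(\xi(v))\le A$.

Apart from finitely many exceptions, $v$ is interior to $\Sigma$ and $\xi$ is differentiable at $v$. Then, as $\varepsilon\downarrow0$,
$$
\varepsilon=G(\xi(v))-G(\xi(v-\varepsilon))\le(A+o(1))\,\|\xi(v)-\xi(v-\varepsilon)\| .
$$
Thus $1\le A\|\xi'(v)\|$. Integrating over $\Sigma$ and using (14) bounds its total length. $\square$

*Proof of Lemma 2.3.* Let $\mathcal B\subset\mathbb R^k$ be an open ball containing all the sets. Put $D(z,t):=\operatorname{dist}(z,S(t))$ for $z\in\mathcal B$. This function is bounded, definable, and $1$-Lipschitz in $z$.

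Let $\Omega\subset\mathcal B\times\operatorname{int}I$ be the set of points near which $D$ is $C^1$. Its complement has dimension at most $k$. The fiber dimension formula has two consequences:

1. The slice $\Omega_t$ is dense in $\mathcal B$ for all $t$ outside a finite set $E_0$, whose size is uniformly bounded.
2. For $z$ in a dense subset of $\mathcal B$, only finitely many $t$ satisfy $(z,t)\notin\Omega$.

By the first property and the Lipschitz bound in $z$, every function $D(z,\cdot)$ is continuous on $I\setminus E_0$.

For $t\notin E_0$, define
$$
Z(t):=\sup_{z\in\Omega_t}|\nabla_tD(z,t)|\in[0,\infty].
$$
Given $\lambda>0$, choose $\xi(t)\in\Omega_t$, definably in $t$, $\lambda$ and the family parameters, such that $|\nabla_tD(\xi(t),t)|\ge\frac12\min\{Z(t),\lambda\}$. For all but finitely many $t$, the chain rule gives
$$
\tfrac12\min\{Z(t),\lambda\}\le\Bigl|\frac{d}{dt}D(\xi(t),t)\Bigr|+\|\xi'(t)\| .
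$$
By (14), the integral of the right-hand side is bounded independently of $\lambda$. Monotone convergence gives $\int_IZ\le C$. In particular, the definable set $\{Z=\infty\}$ is finite.

Let $E$ consist of $E_0$, the endpoints of $I$, the points where $Z=\infty$, and the points needed to make $Z$ continuous and monotone on each remaining interval. Its size is uniformly bounded. Monotonicity gives $Z(t)\operatorname{dist}(t,E)\le\int_IZ\le C$.

Finally, let $t,t'$ lie in the same component of $I\setminus E$. For $z$ as in the second property, $D(z,\cdot)$ is continuous between $t$ and $t'$, and it is $C^1$ there outside a finite set. Hence
$$
|D(z,t')-D(z,t)|\le\Bigl|\int_t^{t'}Z\Bigr| .
$$
By density, this holds for all $z\in\mathcal B$. The supremum of the left-hand side over $z$ is $d_H(S(t),S(t'))$. $\square$

## References

[1] V. Agostiniani, R. Rossi, G. Savaré. Singularly perturbed gradient flows and evolution of critical points in infinite dimensions. arXiv:2603.17458, 2026.

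[2] N. Bastianello, R. Carli, A. Simonetto. Extrapolation-based prediction-correction methods for time-varying convex optimization. *Signal Processing* 210, 2023.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.

[4] A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier* 67, 2017. arXiv:1412.8581.

[5] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov. An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities. *SIAM J. Control Optim.* 51, 2013.

[6] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* 185, 2021.

[7] N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

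[8] H. Iwakiri, T. Kamijima, S. Ito, A. Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181, 2024.

[9] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28, 2013.

[10] T. Kamijima, N. Marumo, A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.

[11] V. Kungurtsev. Riemannian real-time optimization for robotics: active set SQP parametric pathfollowing. arXiv:2611.12766, 2026.

[12] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[13] Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[14] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[15] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.* 64, 2016.

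[16] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[17] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[18] V. M. Zavala, M. Anitescu. Real-time nonlinear optimization as a generalized equation. *SIAM J. Control Optim.* 48, 2010.
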